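# How much it counts – Posterior rates for the number of factors under the 3579 rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3579 counting rule certifies variance identification from the zero pattern of a loading matrix, and it is used to screen posterior draws in sparse Bayesian factor analysis. We determine what this screening achieves as the sample size $T$ grows. For almost every true generalized lower triangular (GLT) loading matrix obeying the rule, the screened posterior probability of a wrong number of factors has exact order $T^{-3/4}$, and we derive its limit distribution. The exponent is the same for all dimensions and sparsity patterns that leave room for overfitting. Without screening, the probability is at least of order $T^{-1/2}\log T$ and need not vanish at all. The numbers in the rule reappear as exponents: up to logarithms, overfitting by $1,2,3,4,\ldots$ factors has probability at most $T^{-3/4},T^{-5/4},T^{-7/4},T^{-9/4},\ldots$. If the true pattern obeys the rule with enough slack, the exact order for $j$ superfluous factors is $T^{-3j/4}$.

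JEL classification: C11, C38, C52

## 1 Introduction

The basic factor model represents the covariance matrix of $m$ measurements as $\Omega_0=\Lambda\Lambda^\top+\Sigma_0$, where $\Lambda$ has $r$ columns and $\Sigma_0$ is diagonal. Anderson and Rubin (1956) gave a rank condition under which this decomposition is unique. Building on Sato (1992), Frühwirth-Schnatter, Hosszejni and Lopes (2023), henceforth FHL, turned that condition into a count. For almost all GLT loading matrices with a given zero pattern, it suffices that any $1,2,3,4,\ldots$ columns have at least $3,5,7,9,\ldots$ non-zero rows. Hosszejni and Frühwirth-Schnatter (2022) removed the GLT assumption, and Sturma et al. (2025) gave further graphical criteria.

The rule is also used to estimate $r$. One samples from a posterior over sparse GLT matrices, discards the draws that violate the rule, and counts the columns of the remaining draws (FHL; Frühwirth-Schnatter et al., 2025; Canale and Frühwirth-Schnatter, 2026). The identification theorem does not by itself justify this use. It holds outside a set of measure zero, and within an overfitting pattern the posterior concentrates around precisely that set.

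Existing asymptotic results concern other settings. Ohn and Kim (2022) and Ohn, Lin and Kim (2023) prove posterior consistency for $r$ in high dimensions under specially designed priors, and Nguyen and Hirose (2026) study the BIC. Closest to our work, Drton et al. (2025) compute the learning coefficients (Watanabe, 2009) of factor models with unrestricted loadings. At a generic $r$-factor covariance matrix, their formula gives $j$ superfluous factors a Bayes factor of order $T^{-j(m-r)/4}$. It does not cover zero restrictions in the true or the fitted model.

In this work, we ask how fast the screened posterior learns the number of factors. This requires control of all sparsity patterns, including those unrelated to the true one. We show that the counting rule alone provides this control, and that the answer is $T^{-3/4}$. The exponent is the one obtained by Drton et al. (2025) for the smallest model, with $m=3$, $r=0$ and $j=1$. Our main result says that no pattern passing the rule can overfit more cheaply, and it identifies all patterns that attain this order.

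Section 2 introduces the problem through examples. Section 3 derives volume bounds from the counting rule, and Section 4 turns them into posterior rates. Section 5 gives an illustration and Section 6 concludes. Proofs are collected in Appendix A.

## 2 The role of the counting rule in overfitting models

A *pattern* is a binary $m\times k$ matrix $\delta$, and $|\delta|$ is its number of ones. Let $\mathbb R^\delta$ be the space of matrices that vanish wherever $\delta$ does, with Lebesgue measure $\operatorname{vol}$. For a set $J$ of columns, $N_\delta(J)$ is the set of rows with a one in some column of $J$. The *pivot* of a column is its first non-zero row, and a *GLT pattern* has strictly increasing pivots.

We write $\beta_i$ for row $i$ of $\beta$ and $\beta_X$ for the submatrix with rows in $X$. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero, and $\|\cdot\|$ is the spectral norm.

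**Definition 1 (Counting rule; FHL).** A pattern $\delta$ with $k$ columns satisfies $\mathrm{CR}(k,s)$ if $|N_\delta(J)|\ge 2|J|+s$ for all non-empty $J$.

Throughout, $s\ge1$ is an integer. The 3579 rule is the case $s=1$.

**Two loadings versus three.** A sample of size $T$ determines covariances to precision $\varepsilon=T^{-1/2}$. An additional column $z$ with $n$ non-zero loadings therefore goes unnoticed if $\|\operatorname{off}(zz^\top)\|\le\varepsilon$. For $n=2$, the bounded columns with this property have volume of order $\varepsilon|\log\varepsilon|$. For $n\ge3$, the order is $\varepsilon^{n/2}$. This follows by substituting $z=\sqrt\varepsilon\,u$, since
$$\int_{\mathbb R^n}\exp\{-c\|\operatorname{off}(uu^\top)\|^2\}\,du<\infty\qquad(n\ge3,\ c>0).\tag{1}$$
To verify (1), fix a coordinate with $|u_i|\ge1$. Integrating over the others gives $O(|u_i|^{-(n-1)})$, which is integrable.

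**Overfitting solutions that pass the rule.** Small additional columns are not the only way to overfit. For $m\ge5$, take
$$\Lambda=\begin{pmatrix}1\\1\\ \vdots\\1\end{pmatrix},\qquad 
\beta=\frac1{\sqrt2}\begin{pmatrix}2&0\\1&1\\ \vdots&\vdots\\1&1\end{pmatrix}.$$
Then $\Lambda\Lambda^\top+2I=\beta\beta^\top+\operatorname{Diag}(1,2,\ldots,2)$. The matrix $\beta$ is GLT, has rank two and passes the 3579 rule, yet it fits a one-factor model exactly. Rescaling the rows gives such a solution for every one-factor model with non-zero loadings.

Here a spurious factor, that is, a column with a single non-zero loading, has been placed in a pivot row and then hidden by rotation into GLT. The conclusion of Theorem 7 in the arXiv version of FHL fails in this case, and we do not use that theorem. We have to show instead that all such solutions, and the approximate solutions around them, carry little prior mass.

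## 3 Counting rules and separation from smaller models

We fix $L\ge1$ and let $\varepsilon\to0$.

### 3.1 Separation from arbitrary smaller models

Our first result is a quantitative version of the counting rule. It does not require a GLT structure.

**Theorem 1.** *Let $\delta$ satisfy $\mathrm{CR}(k,s)$ and let $1\le j\le k$. Consider all $\beta\in\mathbb R^\delta$ with $\|\beta\|\le L$ such that $\|\operatorname{off}(\beta\beta^\top-M)\|\le\varepsilon$ for some $M$ of rank at most $k-j$. This set has volume*
$$O\big(\varepsilon^{(2j+s)/2}\,|\log\varepsilon|^{m+k}\big).$$

For $j=1$, the exponent is attained whenever a column has exactly $s+2$ ones. The coefficient of $j$ cannot be increased either. Let $k=j+s$ columns share $s$ rows and have two further rows each. If the loadings in these further rows are $O(\sqrt\varepsilon)$, projecting all rows onto the span of the shared rows changes $\beta\beta^\top$ by $O(\varepsilon)$. These matrices have volume of order $\varepsilon^{j+s}$.

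### 3.2 Separation from an identified GLT model

Sharper statements hold if the smaller model is itself identified. Let $\delta_0$ be a GLT pattern with $r\ge1$ columns that satisfies $\mathrm{CR}(r,s)$.

**Definition 2 (Regular loading matrix).** A matrix $\Lambda\in\mathbb R^{\delta_0}$ is *regular* if every minor that does not vanish identically on $\mathbb R^{\delta_0}$ is non-zero at $\Lambda$.

The regular matrices form an open set of full measure. For a closed cube $\mathcal C$ of regular matrices, define
$$E_\varepsilon(\delta)=\{\beta\in\mathbb R^\delta:\ \|\beta\|\le L,\ \|\operatorname{off}(\beta\beta^\top-\Lambda\Lambda^\top)\|\le\varepsilon\text{ for some }\Lambda\in\mathcal C\}.$$

**Definition 3 (Elementary extension).** For a set $A$ of $s+2$ rows, add to $\delta_0$ a column with ones exactly in $A$, and sort the columns by their pivots. The result $\delta_A$ is an *elementary extension* if it is a GLT pattern satisfying $\mathrm{CR}(r+1,s)$. The family of these sets $A$ is denoted by $\mathcal A$.

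**Theorem 2.** *Let $\delta$ be a GLT pattern with $k$ columns.*

*(a) If $k=r$ and $\delta\ne\delta_0$, then $\operatorname{vol}E_\varepsilon(\delta)=o(1)$.*

*(b) If $k=r+1$ and $\delta$ satisfies $\mathrm{CR}(k,s)$ but is not an elementary extension, then $\operatorname{vol}E_\varepsilon(\delta)=o(\varepsilon^{(s+2)/2})$.*

*(c) If $k=r+j$ with $j\ge1$, $\delta$ satisfies $\mathrm{CR}(k,1)$ and $\delta_0$ satisfies $\mathrm{CR}(r,4j)$, then $\operatorname{vol}E_\varepsilon(\delta)=O(\varepsilon^{3j/2})$.*

For $s=1$, part (b) asks nothing of $\delta_0$ beyond the 3579 rule. In particular, it does not assume the extended row deletion property that Tumura and Sato (1980) use to show that additional factors are spurious.

## 4 Posterior rates for the number of factors

### 4.1 The screened posterior

Let $y=(y_1,\ldots,y_T)$ be independent draws from $\mathcal N_m(0,\Omega_0)$, where $\Omega_0=\Lambda\Lambda^\top+\Sigma_0$ and $\Lambda\in\mathbb R^{\delta_0}$, with $\delta_0$ as in Section 3.2. The dimension $m$ is fixed.

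As in FHL, spurious columns are counted as part of the idiosyncratic variances. The prior gives a weight $\pi(\delta)>0$ to each GLT pattern with at most $k_{\max}$ columns and at least two ones per column. Given $\delta$, the pair $(\beta,\Sigma)$ has a density $\pi_\delta$ on $\mathbb R^\delta\times(0,\infty)^m$. We assume that $\pi_\delta$ is positive, continuous, bounded on bounded sets and invariant to sign switching of columns. Gaussian slabs with inverse gamma variances have these properties.

Let $p(\cdot\mid y)$ be the posterior, and let $k$ be the number of columns of $\delta$. Discarding the draws that violate $\mathrm{CR}(k,s)$ yields the *screened posterior* $p_s(\cdot\mid y)$, which is $p(\cdot\mid y)$ conditioned on the rule.

We assume $k_{\max}>r$ and $m\ge2(r+1)+s$, since otherwise no overfitting pattern survives the screening. **Theorems 3–5 hold for every positive definite diagonal $\Sigma_0$ and for all $\Lambda\in\mathbb R^{\delta_0}$ outside a set of measure zero**, which depends neither on $\Sigma_0$ nor on the prior.

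### 4.2 Exact rates under the counting rule

Equip the symmetric matrices with the Fisher inner product $\langle X,Y\rangle=\frac12\operatorname{tr}(\Omega_0^{-1}X\Omega_0^{-1}Y)$, and let $Z$ be standard Gaussian in this space. The tangent space of the true model is
$$\mathcal T=\{\Lambda X^\top+X\Lambda^\top+D:\ X\in\mathbb R^{\delta_0},\ D\text{ diagonal}\}.$$
For $u\in\mathbb R^m$, let $n(u)$ be the orthogonal projection of $uu^\top$ onto $\mathcal T^\perp$. We identify $\mathbb R^A$ with the vectors that vanish outside $A$.

**Theorem 3 (Limit law).** *The family $\mathcal A$ is not empty, and*
$$T^{(s+2)/4}\,p_s(k\ne r\mid y)\ \xrightarrow{\ d\ }\ \sum_{A\in\mathcal A}c_A\int_{\mathbb R^A}\exp\Big\{\langle Z,n(u)\rangle-\tfrac12\langle n(u),n(u)\rangle\Big\}\,du,\tag{2}$$
*where*
$$c_A=\frac{\pi(\delta_A)\,\pi_{\delta_A}((\Lambda,0),\Sigma_0)}{\pi(\delta_0)\,\pi_{\delta_0}(\Lambda,\Sigma_0)}$$
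*and $(\Lambda,0)$ has zeros in the added column. The limit is almost surely positive and finite.*

Under the 3579 rule, the posterior error is therefore of exact order $T^{-3/4}$. To first order, all of it comes from adding one column with three loadings to the true pattern. A fixed shrinkage prior affects the constants $c_A$ but not the exponent. Each integrand in (2) has expectation one, so the limit has infinite mean.

For the next results, $X_T\lesssim_P a_T$ means $X_T/a_T=O_P(1)$, and $X_T\gtrsim_Pa_T$ means $a_T/X_T=O_P(1)$. We write $\asymp_P$ if both hold.

**Theorem 4 (Several superfluous factors).** *Let $j\ge1$, $r+j\le k_{\max}$ and $m\ge2(r+j)+s$.*

*(a) We have*
$$p_s(k=r+j\mid y)\lesssim_P T^{-(2j+s)/4}(\log T)^{m+r+j},\qquad p_s(k=r+j\mid y)\gtrsim_P T^{-(s+2)j/4}.$$

*(b) If $\delta_0$ satisfies $\mathrm{CR}(r,4j)$, then $p_1(k=r+j\mid y)\asymp_P T^{-3j/4}$.*

### 4.3 Rates without the counting rule

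**Theorem 5.** *(a) The unscreened posterior satisfies $p(k\ne r\mid y)\gtrsim_P T^{-1/2}\log T$.*

*(b) If a column of $\delta_0$ has exactly three ones, and the middle one is not in a pivot row, then $p(k\ne r\mid y)\gtrsim_P1$.*

Screening thus improves the order of the error for every true pattern. In the situation of (b), it turns an inconsistent posterior into a consistent one.

## 5 Illustrative application

FHL simulate from three designs with $m=30$, $r=5$ and $k_{\max}=14$. The loadings have continuous distributions, so our exceptional set has probability zero. The GLT patterns of their dedicated, block and dense designs satisfy $\mathrm{CR}(5,4)$, $\mathrm{CR}(5,9)$ and $\mathrm{CR}(5,20)$, respectively.

Theorem 3 gives the rate $T^{-3/4}$ for all three designs. Theorem 4(b) gives the exact order $T^{-3j/4}$ for $j=1$, $j\le2$ and $j\le5$, respectively. By comparison, a sixth unrestricted factor in the dense design has a Bayes factor of order $T^{-25/4}$ (Drton et al., 2025). Allowing sparse columns therefore slows the learning of $r$, even if the true loading matrix is dense. If the dedicated design had three measurements per factor instead of six, the unscreened posterior would be inconsistent by Theorem 5(b).

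## 6 Concluding remarks

The counting rule bounds how much of a sparse model lies close to models with fewer factors. This bound, refined near an identified model, determines the exact rate and the limit law of the posterior error for the number of factors.

Our results are asymptotic in $T$ for fixed $m$, and they exclude a null set of true loadings. For $j\ge2$ and true patterns without the slack assumed in Theorem 4(b), the exponent under the 3579 rule lies between $(2j+1)/4$ and $3j/4$. We have not determined its value in that case.

## A Proofs

Throughout, $\varepsilon$ is sufficiently small. In the volume bounds, the constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the patterns, $L$ and $\mathcal C$. The $l$th largest singular value of $M$ is $\gamma_l(M)$.

**Combinatorial tools.** A *basis* of a matrix of rank $n$ is a set of $n$ linearly independent rows. Let $\rho(X)$ be the rank of the rows in $X$. We use three standard facts on matroid union (Edmonds, 1965; Oxley, 2011).

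- (E1) A set of rows is a union of two independent sets iff each of its subsets $X$ satisfies $|X|\le2\rho(X)$.
- (E2) A set $G$ of rows contains two disjoint bases iff $|G\setminus X|\ge2(n-\rho(X))$ for all $X\subseteq G$.
- (E3) If two disjoint bases exist, every union of two independent sets is contained in a union of two disjoint bases.

Hall's marriage theorem gives two more.

- (H1) Under $\mathrm{CR}(k,s)$, each column can be assigned two of its non-zero rows, and one prescribed column $s$ further non-zero rows, with no row used twice.
- (H2) A regular matrix with pattern $\delta$ has two disjoint non-singular maximal square submatrices avoiding the rows $X$ iff $|N_\delta(J)\setminus X|\ge2|J|$ for all $J$. Under $\mathrm{CR}(k,s)$, this holds whenever $|X|\le s$.

**A volume bound from the counting rule.** For $w\in\mathbb R^k$, let $w_{(1)}\ge\dots\ge w_{(k)}$ be the ordered absolute values of its coordinates. All ellipsoids are centred at the origin.

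**Lemma 6.** *Let $\delta$ satisfy $\mathrm{CR}(k,s)$. Let $\theta_1,\ldots,\theta_m>0$, and let $\theta^*$ be the product of the $2k+s$ largest of them. For $\beta\in\mathbb R^\delta$ with $\|\beta\|\le L$, put $\mathcal W(\beta)=\{w:|\beta_iw|\le\theta_i\text{ for all }i\}$.*

*(a) For all $a_1,\ldots,a_k>0$,*
$$\int\operatorname{vol}\{w\in\mathcal W(\beta):w_{(l)}\ge a_l\text{ for all }l\}\,d\beta\lesssim\frac{\theta^*}{a_1^s\prod_la_l}.$$

*(b) There is $c=c(k)>0$ such that at least half the volume of any ellipsoid with semi-axes $\alpha_1\ge\dots\ge\alpha_k$ satisfies $w_{(l)}\ge c\alpha_l$ for all $l$.*

*(c) The matrices $\beta$ for which $\mathcal W(\beta)$ contains an ellipsoid with these semi-axes have volume $\lesssim\theta^*/(\alpha_1^s\prod_l\alpha_l^2)$.*

*Proof.* (a) Fix $w$ and apply (H1), prescribing a column where $|w_l|$ is largest. Suppose row $i$ is assigned to column $l$. Given the other entries of that row, the condition $|\beta_iw|\le\theta_i$ confines $\beta_{il}$ to an interval of length $2\theta_i/|w_l|$. Hence
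$$\operatorname{vol}\{\beta:w\in\mathcal W(\beta)\}\lesssim\frac{\theta^*}{w_{(1)}^s\prod_lw_{(l)}^2}.$$
Integrate this over $w_{(l)}\ge a_l$, separately for each ordering of the coordinates.

(b) Write $w=Ux$, with $x$ uniform on the unit ball and $\gamma_l(U)=\alpha_l$. For a suitable $c'(k)>0$, each event $|w_l|<c'\|U_l\|$ has probability at most $1/(2k)$. Deleting the $l-1$ longest rows of $U$ leaves a matrix of norm at least $\alpha_l$. So the $l$th longest row has length at least $\alpha_l/\sqrt k$, and we may take $c=c'/\sqrt k$.

(c) Take $a_l=c\alpha_l$. By (b), the integrand in (a) is $\gtrsim\prod_l\alpha_l$ for these $\beta$. Apply Markov's inequality. ∎

**Proof of Theorem 1.** We rescale the rows so that all leverages are at most $1/2$. This is a variant of the scaling of Barthe (1998) and Forster (2002). The threshold $1/2$ also appears in Saunderson et al. (2012).

*Step 1: removing a small set.* For each row $i$, (H2) gives a polynomial $f_i(\beta)=\det\beta_{P_i}\det\beta_{P_i'}\not\equiv0$, where $P_i$ and $P_i'$ are disjoint and avoid $i$. On a bounded set, a non-zero polynomial $f$ of degree $n$ satisfies $\operatorname{vol}\{|f|\le t\}=O(t^{1/n})$ (Carbery and Wright, 2001). For a large fixed $N$, we may therefore assume $|f_i(\beta)|\ge\varepsilon^N$ for all $i$.

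*Step 2: scaling.* For $\theta\in[1,\infty)^m$ and $\Theta=\operatorname{Diag}(\theta)$, put
$$\Phi(\theta)=\det(\beta^\top\Theta^{-2}\beta)\prod_i\theta_i.$$
Keep the terms for $P_i$ and $P_i'$ in the Cauchy–Binet formula and use $a^2+b^2\ge|ab|$. This gives $\Phi(\theta)\ge\theta_i|f_i(\beta)|$. So $\Phi$ has a minimizer $\theta$, and $\theta_i\lesssim\varepsilon^{-N}$.

Write $\Theta^{-1}\beta=QR$, where $Q^\top Q=I_k$, and put $h_i=\|Q_i\|^2$. Since $\partial\log\Phi/\partial\log\theta_i=1-2h_i$, we have $h_i\le1/2$ for all $i$, with equality on $S=\{i:\theta_i>1\}$.

Every row set $X$ satisfies $\sum_{i\in X}h_i\le\operatorname{rk}Q_X$, and $\sum_ih_i=k$. It follows that $|X|\le2\operatorname{rk}Q_X$ for $X\subseteq S$, and that $m-|X|\ge2(k-\operatorname{rk}Q_X)$ for all $X$. By (E1)–(E3), $Q$ has disjoint bases $P,P'$ with $S\subseteq P\cup P'$.

For each $S$, the matrices $Q$ with orthonormal columns, all $h_i\le1/2$, and $h_i=1/2$ on $S$ form a compact set. On this set, the maximum of $|\det Q_P\det Q_{P'}|$ over such pairs is continuous and positive. We can thus choose $P,P'$ with $\gamma_k(Q_P),\gamma_k(Q_{P'})\gtrsim1$.

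Let $\nu_1\le\dots\le\nu_k$ be the singular values of $R$. The matrix
$$\beta_P\beta_{P'}^\top=\Theta_{PP}\,Q_PRR^\top Q_{P'}^\top\,\Theta_{P'P'}$$
has absolute determinant $\gtrsim\prod_i\theta_i\prod_l\nu_l^2$ and smallest singular value $\gtrsim\nu_1^2$. It is also a bounded off-diagonal block of $\beta\beta^\top$, within $\varepsilon$ of a matrix of rank at most $k-j$. Its $j$ smallest singular values are therefore at most $\varepsilon$. Consequently
$$\nu_1^s\prod_i\theta_i\prod_l\nu_l^2\lesssim\varepsilon^{s/2+j}.\tag{A.1}$$

*Step 3: counting.* We have $\nu_k\le L$ and $\nu_1\ge\gamma_k(\beta)/\max_i\theta_i\gtrsim\varepsilon^{2N}$. Rounding all $\theta_i$ and $\nu_l$ up to powers of two divides the matrices into $O(|\log\varepsilon|^{m+k})$ classes. The ellipsoid $\|\Theta^{-1}\beta w\|\le1$ has semi-axes $1/\nu_l$, and its points satisfy $|\beta_iw|\le\theta_i$. Also $\theta^*\le\prod_i\theta_i$. Lemma 6(c), applied to the rounded values, and (A.1) bound the volume of each class by $O(\varepsilon^{j+s/2})$. ∎

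**A Schur complement.** The following device is a quantitative form of the determinant argument of Anderson and Rubin (1956) and Tumura and Sato (1980). Let $\Lambda\in\mathcal C$, and let $\beta$ have $k$ columns and satisfy $\|\operatorname{off}(\beta\beta^\top-\Lambda\Lambda^\top)\|\le\varepsilon$. Write
$$\beta\beta^\top=\Lambda\Lambda^\top+D+O(\varepsilon),\qquad D=\operatorname{Diag}(d_1,\ldots,d_m).$$
Suppose two disjoint bases $P,P'$ of $\Lambda$ avoid the row set $X$, and define
$$\Gamma_X(M)=M_{XX}-M_{XP'}M_{PP'}^{-1}M_{PX}.$$
We have $\Gamma_X(\Lambda\Lambda^\top)=0$. Only the block $M_{XX}$ contains diagonal entries of $M$, and the inverse of $\Lambda_P\Lambda_{P'}^\top$ is bounded on $\mathcal C$. Hence
$$\Gamma_X(\beta\beta^\top)=D_{XX}+O(\varepsilon),\qquad\operatorname{rk}\Gamma_X(\beta\beta^\top)\le k-r.\tag{A.2}$$

**Lemma 7.** *In this situation, the following holds.*

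*(a) If $|X|=k-r+1$, then $\min_{i\in X}|d_i|\lesssim\varepsilon$.*

*(b) If $\beta=(\beta',Y)$, where $\beta'$ has $r$ columns and $Y$ vanishes outside the rows $X$, then $\|\operatorname{off}(YY^\top)\|\lesssim\varepsilon$.*

*(c) If $k=r$, then $\|\beta\beta^\top-\Lambda\Lambda^\top\|\lesssim\varepsilon$. If moreover $\beta\in\mathbb R^{\delta_0}$, then $\|\beta-\Lambda\|\lesssim\varepsilon$ after sign switching.*

*Proof.* In (a), the matrix in (A.2) is singular. In (b), $\Gamma_X(\beta'\beta'^\top)=0$, so $\Gamma_X(\beta\beta^\top)=Y_XY_X^\top$. The first claim of (c) follows from (a) applied to each single row, which (H2) permits. For the second claim, let $P_0$ be the set of pivot rows. Up to signs, $\beta_{P_0}$ is the Cholesky factor of $(\beta\beta^\top)_{P_0P_0}$, and $\beta=(\beta\beta^\top)_{\bullet P_0}\beta_{P_0}^{-\top}$. Both operations are smooth near $\Lambda\Lambda^\top$. ∎

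**Proof of Theorem 2(a).** Since $\mathcal C$ is compact, the sets $E_\varepsilon(\delta)$ decrease to $E_0(\delta)$. Suppose $\beta\in E_0(\delta)$ has no zero among its free entries. Then $\beta$ is a GLT matrix, and $\beta\beta^\top=\Lambda\Lambda^\top$ by Lemma 7(c). Two GLT matrices with increasing pivots and equal products agree up to column signs (FHL, Theorem 1). This forces $\delta=\delta_0$, a contradiction. So $E_0(\delta)$ is a null set. ∎

**Proof of Theorem 2(b).** Here $k=r+1$.

*Step 1: $D$ is concentrated on one block of rows.* All regular matrices have the same rank function $\rho$. Put
$$q(X)=r-\rho(X^c),\qquad f(X)=|X|-2q(X).$$
Every basis has at least $q(X)$ rows in $X$, and two disjoint bases avoid any given row. Hence $f(X)\ge1$ for $X\neq\emptyset$. Call $X$ *tight* if $f(X)=1$.

Single rows are tight. Since $f$ is submodular, the union of two intersecting tight sets is tight. The maximal tight sets therefore partition the rows, and we call them *blocks*.

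If $i$ and $i'$ lie in different blocks, every $X$ containing both satisfies $|X|-2\ge2q(X)$. By (E2), two disjoint bases avoid $\{i,i'\}$. Lemma 7(a) then gives $\min(|d_i|,|d_{i'}|)\lesssim\varepsilon$.

Let $S$ be a block containing a largest $|d_i|$, and write $q=q(S)$, so that $|S|=2q+1$. All $d_i$ outside $S$ are $O(\varepsilon)$, and therefore
$$\beta_{S^c}\beta^\top=\Lambda_{S^c}\Lambda^\top+O(\varepsilon).$$
The matrix $\Lambda_{S^c}\Lambda^\top$ has rank $r-q$ throughout $\mathcal C$. Also $\gamma_l(\beta_{S^c})\gamma_k(\beta)\le\gamma_l(\beta_{S^c}\beta^\top)\le L\gamma_l(\beta_{S^c})$. We obtain
$$\gamma_{r-q}(\beta_{S^c})\gtrsim1,\qquad\gamma_{r-q+1}(\beta_{S^c})\,\gamma_k(\beta)\lesssim\varepsilon,\tag{A.3}$$
where the first statement is omitted if $q=r$.

*Step 2: volume at each scale.* For $n=0,1,\ldots$, put $\eta=2^n\sqrt\varepsilon$ and $\tau=\varepsilon/\eta$. Class $0$ consists of the $\beta\in E_\varepsilon(\delta)$ with $\gamma_k(\beta)\le\sqrt\varepsilon$. Class $n\ge1$ consists of those with $\eta/2<\gamma_k(\beta)\le\eta$. In a non-empty class, $\tau\le\eta\le2L$. We treat each of the finitely many blocks $S$ separately. Let $v$ be a unit vector with $\|\beta v\|\le\eta$.

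For $n\ge1$, let $W$ be the orthogonal complement of the leading $r-q$ right singular vectors of $\beta_{S^c}$. It has dimension $q+1$. By (A.3), $\|\beta_{S^c}w\|\lesssim\tau\|w\|$ on $W$, and the component of $v$ orthogonal to $W$ is $O(\eta)$. Hence $W$ contains a unit vector $w_0$ with $\|\beta w_0\|\lesssim\eta$. Indeed, for small $\eta$ we normalize the projection of $v$, and for $\eta\gtrsim1$ any unit vector will do.

Take the ellipsoid with semi-axis $2L$ along $w_0$, semi-axes $\eta$ in the other $q$ directions of $W$, and semi-axes $\tau$ in the $r-q$ directions of $W^\perp$. Its points satisfy
$$|\beta_iw|\lesssim\eta\quad(i\in S),\qquad|\beta_iw|\lesssim\tau\quad(i\notin S).$$
For $n=0$ we have $\eta=\tau$, and the same conclusion holds with the long axis along $v$. By Lemma 6(c), class $n$ has volume
$$\lesssim\frac{\eta^{2q+1}\tau^{2k+s-2q-1}}{\eta^{2q}\tau^{2(r-q)}}=\eta\tau^{s+1}=2^{-ns}\varepsilon^{(s+2)/2}.\tag{A.4}$$

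*Step 3: some column is small.* We claim that for all large $K$, with a constant independent of $K$,
$$\operatorname{vol}\{\beta\in E_\varepsilon(\delta):\text{all columns have norm}\ge K\sqrt\varepsilon\}\lesssim K^{-1/2}\varepsilon^{(s+2)/2}.\tag{A.5}$$
For the classes with $2^n>\sqrt K$, this follows by summing (A.4).

Let $2^n\le\sqrt K$, and let $\beta$ belong to the set in (A.5). Every $w$ in its ellipsoid satisfies $\|\beta w\|\lesssim\eta\le\sqrt{K\varepsilon}$. The triangle inequality gives
$$w_{(1)}K\sqrt\varepsilon\le\|\beta w\|+kL\,w_{(2)}.$$
On the part of the ellipsoid described in Lemma 6(b), we have $w_{(1)}\gtrsim1$, and hence $w_{(2)}\gtrsim K\sqrt\varepsilon$ for large $K$. In the proof of Lemma 6(c), we may thus take $a_2$ of order $K\sqrt\varepsilon$ in place of $c\alpha_2$. Since $\alpha_2\le\sqrt{K\varepsilon}$, this improves (A.4) by a factor $O(K^{-1/2})$. Summing over $n$ proves (A.5).

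*Step 4: conclusion.* Fix $K$, and suppose column $l$ of $\beta\in E_\varepsilon(\delta)$ has norm below $K\sqrt\varepsilon$. Let this column of $\delta$ have $n_l\ge s+2$ ones, and let $\delta'$ be the pattern of the other columns. Those columns form a matrix in $E_{(1+2K^2)\varepsilon}(\delta')$. So the volume of these $\beta$ is at most
$$(2K\sqrt\varepsilon)^{n_l}\operatorname{vol}E_{(1+2K^2)\varepsilon}(\delta').$$
Since $\delta$ is not elementary, either $n_l>s+2$ or $\delta'\ne\delta_0$. In both cases the bound is $o(\varepsilon^{(s+2)/2})$, using part (a) in the second. Together with (A.5), this gives $\limsup_{\varepsilon\to0}\varepsilon^{-(s+2)/2}\operatorname{vol}E_\varepsilon(\delta)\lesssim K^{-1/2}$. Now let $K\to\infty$. ∎

For part (c), we first treat a diagonal covariance matrix.

**Lemma 8.** *If $\delta$ satisfies $\mathrm{CR}(j,1)$, the matrices $Y\in\mathbb R^\delta$ with $\|Y\|\le L$ and $\|\operatorname{off}(YY^\top)\|\le\varepsilon$ have volume $O(\varepsilon^{3j/2})$.*

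*Proof.* Assign two rows to each column by (H1), and list the columns one at a time as follows. If $J$ is the set of columns not yet listed, then $|N_\delta(J)|>2|J|$. So some column of $J$ has a one in a row that is assigned to no column of $J$. List this column next, and add that row to its two rows.

Each column now has a triple of rows, and no triple contains a row assigned to a later column. Two triples therefore share at most one row. In particular, the $3j$ pairs $e$ of rows contained in the triples are distinct.

It suffices to bound the probability of the event when the free entries of $Y$ are independent standard normal. With further independent standard normal variables $g_e$, this probability is at most a constant times
$$\mathrm E\exp\Big\{-\sum_e\frac{(YY^\top)_e^2}{2\varepsilon^2}\Big\}=\mathrm E\exp\Big\{\frac{\mathrm i}{\varepsilon}\sum_eg_e(YY^\top)_e\Big\}.$$
Condition on the $g_e$ and on all entries of each column outside its triple. The exponent then splits into one term per column. In the three remaining entries $x$ of column $l$, that term is $\mathrm i\,x^\top G_lx/(2\varepsilon)$ plus a purely imaginary affine function. Here $G_l$ is symmetric with zero diagonal, and its off-diagonal entries are the three $g_e$ of triple $l$.

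For a scalar standard normal $x$ and real $h,b$, we have $|\mathrm E\,e^{\mathrm i(hx^2/2+bx)}|\le(1+h^2)^{-1/4}$. After diagonalizing $G_l$, column $l$ thus contributes at most $\varepsilon^{3/2}|\det G_l|^{-1/2}$ in modulus. Finally, $\det G_l$ is twice the product of its three $g_e$, different triples use different $g_e$, and $\mathrm E|g_e|^{-1/2}<\infty$. ∎

**Proof of Theorem 2(c).** By (H2), two disjoint bases of $\Lambda$ avoid any $4j$ rows. By Lemma 7(a), all $d_i$ outside some set $S$ of $j$ rows are $O(\varepsilon)$. So $\beta_{S^c}\beta_{S^c}^\top$ is within $O(\varepsilon)$ of a matrix of rank $r$. Hence there is a $j$-dimensional subspace $W$ on which $\|\beta_{S^c}w\|\lesssim\sqrt\varepsilon\|w\|$.

The orthogonal projector onto $W$ has trace $j$ and diagonal entries in $[0,1]$. At least $j$ of these entries are therefore at least $1/k$. Let $J$ consist of $j$ such columns. The sets $S$, $J$ and the row sets chosen below range over finitely many possibilities, so we may fix them.

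*Case 1: $|N_\delta(J)|\le4j$.* Let $Y$ consist of the columns $J$ of $\beta$. Lemma 7(b) with $X=N_\delta(J)$ gives $\|\operatorname{off}(YY^\top)\|\lesssim\varepsilon$, and Lemma 8 applies.

*Case 2: $|N_\delta(J)|>4j$.* Choose a set $H$ of $3j$ rows in $N_\delta(J)\setminus S$, and a basis $P$ of $\Lambda$ that avoids $S\cup H$. Since $\beta_P\beta_P^\top=\Lambda_P\Lambda_P^\top+O(\varepsilon)$, we have $\gamma_r(\beta_P)\gtrsim1$. So $\ker\beta_P$ has dimension $j$, and every unit vector of $W$ lies within $O(\sqrt\varepsilon)$ of it. The projector $\Pi$ onto $\ker\beta_P$ thus differs from the projector onto $W$ by $O(\sqrt\varepsilon)$. It follows that
$$\Pi_{ll}\ge\frac1{2k}\quad(l\in J),\qquad\|\beta_h\Pi\|\lesssim\sqrt\varepsilon\quad(h\in H).$$
Fix $\beta_P$, which determines $\Pi$. Each row $h\in H$ has a free entry $\beta_{hl}$ with $l\in J$, and its coefficient in $(\beta_h\Pi)_l$ is $\Pi_{ll}$. Given the rest of the row, this entry is confined to an interval of length $O(\sqrt\varepsilon)$. The $3j$ rows together give the bound $O(\varepsilon^{3j/2})$. ∎

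**From volumes to marginal likelihoods.** Let $\ell_T(\Omega)$ be the log-likelihood ratio of $\Omega$ to $\Omega_0$. Put $d=|\delta_0|+m$ and
$$B_T(\delta)=\int e^{\ell_T(\beta\beta^\top+\Sigma)}\,\pi_\delta(\beta,\Sigma)\,d\beta\,d\Sigma.$$
Posterior probabilities of patterns are proportional to $\pi(\delta)B_T(\delta)$.

These quantities depend on the data only through $Z_T=\sqrt T(\hat\Omega_T-\Omega_0)$, where $\hat\Omega_T=T^{-1}\sum_ty_ty_t^\top$. We have $Z_T\to Z$ in distribution. By Skorokhod's representation theorem, we may assume almost sure convergence and argue along one convergent sequence. From now on, constants may also depend on this sequence, on $\Omega_0$ and on the prior.

A Taylor expansion gives, uniformly for bounded $X$,
$$\ell_T(\Omega_0+X/\sqrt T)\to\langle Z,X\rangle-\tfrac12\langle X,X\rangle.\tag{A.6}$$
For large $T$ and all positive definite $\Omega$, we also have
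$$\ell_T(\Omega)\le C-cT\min(\|\Omega-\Omega_0\|^2,1).\tag{A.7}$$
To see this, write $\ell_T(\Omega)=T\{F(\Omega_0)-F(\Omega)\}$, where $F(\Omega)=\frac12\sum_\mu(\mu^{-1}-1+\log\mu)$ and $\mu$ runs over the eigenvalues of $\hat\Omega_T^{-1}\Omega$. Then $F(\Omega)\gtrsim\min(\|\Omega-\hat\Omega_T\|^2,1)$, while $TF(\Omega_0)$ and $T\|\hat\Omega_T-\Omega_0\|^2$ are bounded.

**Lemma 9.** *Let $g(\varepsilon)=\varepsilon^a(1+|\log\varepsilon|)^b$ with $a,b\ge0$. Suppose $\operatorname{vol}E_\varepsilon(\delta)=O(g(\varepsilon))$ for all $\mathcal C$ and $L$. Then, for almost all $\Lambda$ and all $\Sigma_0$,*
$$B_T(\delta)=O\big(T^{-d/2}g(T^{-1/2})\big).$$
*The same holds with $o$ in place of $O$ in both the hypothesis and the conclusion.*

*Proof.* Let $V(\Lambda,\varepsilon)$ be the volume of the $\beta\in\mathbb R^\delta$ with $\|\beta\|\le L$ and $\|\operatorname{off}(\beta\beta^\top-\Lambda\Lambda^\top)\|\le\varepsilon$. For fixed $\beta$, the $\Lambda\in\mathcal C$ satisfying this inequality have volume $O(\varepsilon^{|\delta_0|})$, by Lemma 7(c) applied to any two of them. Fubini's theorem gives
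$$\int_{\mathcal C}V(\Lambda,\varepsilon)\,d\Lambda\lesssim\varepsilon^{|\delta_0|}\operatorname{vol}E_\varepsilon(\delta).$$
By Fatou's lemma, the ratio $V(\Lambda,\varepsilon)/(\varepsilon^{|\delta_0|}g(\varepsilon))$ has a finite lower limit for almost all $\Lambda\in\mathcal C$. In the $o$ case, this lower limit is zero.

The volume of a bounded semialgebraic family is definable in the structure $\mathbb R_{\mathrm{an},\exp}$ as a function of the parameter (Comte et al., 2000), and this structure is o-minimal (van den Dries et al., 1994). For fixed $\Lambda$, the ratio is therefore monotone near $\varepsilon=0$, so its lower limit is a limit. Countably many cubes $\mathcal C$ and integers $L$ cover all cases.

If $\|\beta\beta^\top+\Sigma-\Omega_0\|\le\varepsilon\le1$, then $\beta$ and $\Sigma$ are bounded, and given $\beta$, the variances lie in a cube of side $2\varepsilon$. The prior mass $G(\varepsilon)$ of this event is thus $\lesssim\varepsilon^mV(\Lambda,2\varepsilon)$ for a large $L$. Hence $G(\varepsilon)$ is $O(\varepsilon^dg(\varepsilon))$, or $o(\varepsilon^dg(\varepsilon))$ in the second case. By (A.7),
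$$B_T(\delta)\lesssim e^{-cT}+\int_0^{\sqrt T}x\,e^{-cx^2}G(x/\sqrt T)\,dx.$$
Both claims follow by dominated convergence. ∎

**Proof of Theorem 3.** Let $\Lambda$ be regular and outside the null sets of Lemma 9 for all patterns.

*Existence of elementary extensions.* The pivot rows of $\Lambda$ are independent. By (E3), there are disjoint bases $P,P'$ whose union contains them. Let $A$ be any $s+2$ of the other $m-2r$ rows. Each basis has at least $|J|$ rows in $N_{\delta_0}(J)$, so $|N_{\delta_0}(J)\cup A|\ge2(|J|+1)+s$. The new pivot differs from the old ones, and hence $A\in\mathcal A$.

*Negligible patterns.* If $k<r$, the block $\Omega_{PP'}$ is singular throughout the model, whereas $(\Omega_0)_{PP'}$ is not. By (A.7), $B_T(\delta)$ is exponentially small. If $k=r$ and $\delta\ne\delta_0$, Theorem 2(a) and Lemma 9 give $B_T(\delta)=o(T^{-d/2})$. If $k>r$ and $\delta$ passes the rule but is not elementary, Lemma 9 gives
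$$B_T(\delta)=o(T^{-d/2-(s+2)/4}),$$
by Theorem 2(b) for $k=r+1$ and by Theorem 1 for $k\ge r+2$.

*Elementary extensions.* Let $A\in\mathcal A$. Write $\beta=(\beta',z)$ with $\beta'\in\mathbb R^{\delta_0}$ and $z\in\mathbb R^A$, and put $\Sigma'=\Sigma+\operatorname{Diag}(z_i^2)$. Then
$$\Omega=\beta'\beta'^\top+\Sigma'+\operatorname{off}(zz^\top).$$
The counting rule for $\delta_A$ gives $|N_{\delta_0}(J)\setminus A|\ge2|J|$, so two disjoint bases avoid $A$ by (H2). For $\Omega$ near $\Omega_0$, Lemma 7(b) and then Lemma 7(c) yield, after sign switching,
$$\|\operatorname{off}(zz^\top)\|+\|\beta'-\Lambda\|+\|\Sigma'-\Sigma_0\|\lesssim\|\Omega-\Omega_0\|.\tag{A.8}$$
The remaining $\Omega$ contribute an exponentially small amount, and the $2^r$ sign choices contribute equally.

Substitute $\beta'=\Lambda+X/\sqrt T$, $\Sigma'=\Sigma_0+D/\sqrt T$ and $z=T^{-1/4}u$. By (A.7) and (A.8), the integrand is bounded by a multiple of
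$$\exp\{-c(\|X\|^2+\|D\|^2+\|\operatorname{off}(uu^\top)\|^2)\},$$
which is integrable by (1). Put $t=\Lambda X^\top+X\Lambda^\top+D$ and $\psi(Y)=\exp\{\langle Z,Y\rangle-\frac12\langle Y,Y\rangle\}$. By (A.6) and dominated convergence,
$$T^{d/2+(s+2)/4}B_T(\delta_A)\to2^r\pi_{\delta_A}((\Lambda,0),\Sigma_0)\int\psi\big(t+\operatorname{off}(uu^\top)\big)\,dX\,dD\,du.$$
The same argument without $z$ gives
$$T^{d/2}B_T(\delta_0)\to2^r\pi_{\delta_0}(\Lambda,\Sigma_0)\int\psi(t)\,dX\,dD.$$
Both limits are positive and finite.

The space $\mathcal T$ contains all diagonal matrices, so $\operatorname{off}(uu^\top)-n(u)\in\mathcal T$. A shift of $(X,D)$ removes this difference, and $\psi(t+n(u))=\psi(t)\psi(n(u))$ by orthogonality. Thus
$$T^{(s+2)/4}\,\frac{\pi(\delta_A)B_T(\delta_A)}{\pi(\delta_0)B_T(\delta_0)}\to c_A\int_{\mathbb R^A}\psi(n(u))\,du.$$
The normalizing constant of the screened posterior is $\pi(\delta_0)B_T(\delta_0)(1+o(1))$. Summing over $A$ proves (2). ∎

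**Proof of Theorem 4.** The normalizing constant has exact order $T^{-d/2}$. The upper bounds therefore follow from Lemma 9, with Theorem 1 for part (a) and Theorem 2(c) for part (b).

For the lower bounds, take $P,P'$ as in the previous proof, and choose rows $i_1<\dots<i_{2j+s}$ outside $P\cup P'$. Add $j$ columns to $\delta_0$, the $l$th having ones in rows $i_{2l-1},\ldots,i_{2l+s}$. All pivots are distinct. Any $q\ge1$ new columns cover at least $2q+s$ rows outside $P\cup P'$, and any $q'$ old columns cover at least $2q'$ rows inside it. So the extended pattern $\delta$ satisfies $\mathrm{CR}(r+j,s)$.

Let the old parameters lie within $T^{-1/2}$ of $(\Lambda,\Sigma_0)$, and let the new loadings be at most $T^{-1/4}$ in absolute value. This set has prior mass $\gtrsim T^{-d/2-(s+2)j/4}$. On it, $\|\Omega-\Omega_0\|\lesssim T^{-1/2}$, so $\ell_T$ is bounded by (A.6). Hence $B_T(\delta)\gtrsim T^{-d/2-(s+2)j/4}$. ∎

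**Proof of Theorem 5.** Theorem 2(a) does not require $\delta$ to pass the counting rule. So all patterns with $r$ columns together have weight $O(T^{-d/2})$. It suffices to find a pattern with $r+1$ columns whose weight is large enough. Put $\varepsilon=T^{-1/2}$.

(a) Add a column $z$ with non-zero loadings in two non-pivot rows $i,i'$, and define $\beta'$ and $\Sigma'$ as above. Consider the parameters with $\|z\|\le c$, $|z_iz_{i'}|\le\varepsilon$ and $(\beta',\Sigma')$ within $\varepsilon$ of $(\Lambda,\Sigma_0)$. For a small constant $c$, the variances stay bounded away from zero, and this set has prior mass $\gtrsim\varepsilon^{d+1}|\log\varepsilon|$. On it, $\ell_T$ is bounded by (A.6). Hence $B_T(\delta)\gtrsim T^{-d/2-1/2}\log T$.

(b) Let $\lambda$ be the column of $\Lambda$ with three non-zero loadings, and add a column $z$ on the lower two of its rows. By assumption, the pivots remain distinct. The map $(x_1,x_2,x_3)\mapsto(x_1x_2,x_1x_3,x_2x_3)$ is a local diffeomorphism wherever $x_1x_2x_3\ne0$. For all small $z$, there is therefore a column $x(z)$ near $\lambda$, on the same three rows, with
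$$\operatorname{off}\big(x(z)x(z)^\top+zz^\top\big)=\operatorname{off}(\lambda\lambda^\top).$$
After adjusting the variances, every $z$ in a fixed neighbourhood of zero gives an exact fit to $\Omega_0$. Perturbing the other $d$ parameters by at most $\varepsilon$ gives a set of prior mass $\gtrsim\varepsilon^d$ on which $\ell_T$ is bounded. Hence $B_T(\delta)\gtrsim T^{-d/2}$. ∎
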